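# A short proof of the decomposition formula in the multivariate feedback particle filter via integration along linear flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a Gaussian mixture density and a polynomial observation function, Wang and Luo expressed a gain function of the multivariate feedback particle filter (FPF) through an incomplete Gamma function and a backward recursion for Hermite coefficients. We give a short, self-contained proof of their theorem. Both sub-equations of their decomposition reduce to one first-order equation, which the fundamental theorem of calculus solves. The proof covers every dimension, every degree and arbitrary positive definite covariance matrices at once. In particular, it shows that the coefficient matrices of the recursion are always invertible, as Wang and Luo conjectured. Two points of the original statement need correction: the weighted radius must be the Mahalanobis distance when the covariance is not diagonal, and the gain solves the divergence-form gain equation but need not be a gradient. Examples show that both corrections are necessary.

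**Index Terms.** Nonlinear filtering; feedback particle filter; Hermite polynomials; method of characteristics.

## I. Introduction

Nonlinear filtering seeks the conditional law of a hidden state given noisy measurements. For diffusions, the state $X_t\in\mathbb R^d$ and the observation $Z_t\in\mathbb R^m$ obey

$$
\mathrm dX_t=g(X_t)\,\mathrm dt+\sigma(X_t)\,\mathrm dB_t,\qquad \mathrm dZ_t=h(X_t)\,\mathrm dt+\mathrm dW_t, \tag{1}
$$

with independent standard Wiener processes $B$ and $W$.

The feedback particle filter (FPF) of Yang et al. [12], [13] approximates this law by steering particles with a feedback gain. The gain solves a partial differential equation, and closed forms are available only for special densities. For one Gaussian, Taghvaei et al. [9] give the solution in Hermite eigenfunctions. For a Gaussian mixture and a linear observation, Reich [6] split the analogous equation of the ensemble transform filter into componentwise terms and exchange terms, and solved the latter with the error function. Wang, Miao and Luo [11] developed a decomposition of this kind for the FPF with polynomial observations and solved it for $d=1$. Wang and Luo [10, Theorem III.6] then obtained the multivariate formula that is our subject.

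The proof in [10] has three parts.

1. One sub-equation is reduced to a second-order radial equation. This is solved separately for $d=1$ and $d\ge2$, the latter by variation of parameters and an analysis of the singularity at the origin.
2. The other is expanded term by term in Hermite polynomials and projected by the Galerkin method, which gives a backward recursion.
3. The matrices $A_q$ to be inverted at level $q$ of the recursion are shown to be invertible in four cases: diagonal covariance, $q=1$, $d=2$, and $(d,q)=(3,2)$. The general case is left as a conjecture.

More recently, You and Luo [14] restated the result for a common diagonal covariance, with a vanishing flux condition at infinity, and extended it to unequal weights. They note that a common non-diagonal covariance can be made diagonal by a rotation. They also refer to a later version of [10], which we know only through their account. Our references to [10] are to its first version.

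In this paper, we observe that both sub-equations come down to

$$
c\,v+\mathbf z^TM\nabla v=f, \tag{2}
$$

which can be integrated directly along the curves $\tau\mapsto e^{-\tau M}\mathbf z$. The choice $(c,M)=(d,I)$ gives the radial term. Once each Hermite polynomial is replaced by a monomial, the choice $(c,M)=(0,\Sigma^{-1})$ inverts every $A_q$. No singular radial equation, Galerkin projection, rotation or case distinction is needed. The result, Theorem III.5, allows a different covariance for each particle and includes the weights and the flux condition of [14].

The formula and the recursion are due to [10], and our tools are classical. Equation (2) is solved by the method of characteristics; see [4] for a general theory. Its two cases used here are the homotopy formula in the Poincaré lemma [7] and the inversion of a homological operator, as in the theory of normal forms [1]. The passage from Hermite polynomials to monomials is the algebraic form of the Bargmann transform [2]. Our contribution is to reduce the whole theorem to (2). The proof does not rely on any of these references.

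Section II fixes the problem, Section III proves the theorem, and Section IV gives two examples concerning its statement. Section V concludes.

## II. Preliminaries

### A. The gain equation of the multivariate FPF

If $p_t$ is the density of the particles, the $j$-th column of the gain is required to satisfy $\nabla^T(p_tK_{\cdot j})=-(h_j-p_t[h_j])p_t$, where $\nabla^T$ is the divergence and $p_t[h_j]=\int h_jp_t$. The columns are uncoupled, so we fix $t$ and $j$ and omit them. From now on $h$ is scalar and $K$ is a vector field.

The density is replaced by the Gaussian mixture $\rho=\sum_{i=1}^{N_p}w_i\mathcal N_i$, where

$$
\mathcal N_i(\mathbf x)=\frac{e^{-r_i^2/2}}{(2\pi)^{d/2}|\Sigma_i|^{1/2}},\qquad
r_i=\sqrt{(\mathbf x-X^i)^T\Sigma_i^{-1}(\mathbf x-X^i)}. \tag{3}
$$

Here $X^i\in\mathbb R^d$ are the particles, the $\Sigma_i$ are symmetric positive definite, and the weights $w_i>0$ sum to one. In [10], $w_i=1/N_p$. With $\hat h=\int h\rho$, the gain equation becomes

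$$
\nabla^T(\rho K)=-(h-\hat h)\rho . \tag{4}
$$

The vanishing flux condition of [14] is

$$
\lim_{R\to\infty}\int_{|\mathbf x|=R}\rho\,K^T\mathbf n\;\mathrm d\omega=0, \tag{5}
$$

where $\mathbf n$ is the outer unit normal and $\omega$ the surface measure.

### B. The decomposition

The Hermite polynomials are determined by $H_{-1}=0$, $H_0=1$ and the first of the standard identities

$$
xH_k=\tfrac12H_{k+1}+kH_{k-1},\qquad H_k'=2kH_{k-1}. \tag{6}
$$

The products $H_{\mathbf k}(\mathbf x)=\prod_lH_{k_l}(x_l)$, $\mathbf k\in\mathbb N^d$, form a basis of the polynomials on $\mathbb R^d$. We write $|\mathbf k|=\sum_lk_l$, and $\mathbf e_l$ for the $l$-th unit vector.

**Assumption.** The observation function is a polynomial of degree at most $p$:

$$
h=\sum_{|\mathbf k|\le p}a_{\mathbf k}H_{\mathbf k}. \tag{7}
$$

The decomposition method [10], [11] asks, for each particle, for a vector field $F_i$, a polynomial $\varphi^i$ and a constant $C^i$ such that

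$$
\nabla^TF_i=\mathcal N_i, \tag{8}
$$

$$
\nabla^T(\mathcal N_i\nabla\varphi^i)=-(h-C^i)\mathcal N_i. \tag{9}
$$

The field denoted by $\nabla_{\lambda^i}\psi^i_j$ in [10] corresponds to $(\hat h-C^i)F_i$.

**Remark II.1.** Our statement corrects the printed one in two places.

1. In [10] the squared radius is $\sum_l\lambda^i_l(x_l-X^i_l)^2$, where the $\lambda_l^i$ are the eigenvalues of $\Sigma_i^{-1}$. This agrees with (3) in principal-axis coordinates, and in particular for diagonal $\Sigma_i$. In other coordinates it can give a wrong formula (Example IV.1).
2. In [10] the gain is written $\nabla\varphi_j$, but the property derived there is (4). This is also what the FPF requires of a gain [8, Remark 3]. The field given by the formula need not be a gradient (Example IV.2).

## III. Decomposition Method by Direct Integration

### A. Integration along a linear flow

**Lemma III.1.** *Let $M$ be symmetric positive definite, $c\ge0$ and $f\in C^\infty(\mathbb R^d)$, with $f(\mathbf 0)=0$ if $c=0$. Then*

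$$
v(\mathbf z)=\int_0^\infty e^{-c\tau}f(e^{-\tau M}\mathbf z)\,\mathrm d\tau \tag{10}
$$

*is smooth and solves (2).*

*Proof.* Call the integrand $\eta(\tau,\mathbf z)$. The norm of $e^{-\tau M}$ decays exponentially, and either $c>0$ or $f(\mathbf 0)=0$. Hence $\eta$ and each of its $\mathbf z$-derivatives decay exponentially in $\tau$, uniformly for bounded $\mathbf z$, and we may differentiate under the integral. By the chain rule,

$$
c\,\eta+\mathbf z^TM\nabla\eta=-\partial_\tau\eta .
$$

Integrating over $\tau\ge0$ gives (2), since $\eta(0,\mathbf z)=f(\mathbf z)$. ∎

### B. Solutions of the two sub-equations

In the next two propositions we fix a particle, omit its index $i$, and put $S=\Sigma^{-1}$.

#### 1) The radial solution of (8)

**Proposition III.2 (Radial solution).** *Let $\gamma(\alpha,x)=\int_0^xs^{\alpha-1}e^{-s}\,\mathrm ds$. The field*

$$
F(\mathbf x)=(\mathbf x-X)\,\frac{\gamma\!\left(\frac d2,\frac{r^2}2\right)r^{-d}}{2\pi^{d/2}|\Sigma|^{1/2}}\quad(\mathbf x\ne X),\qquad F(X)=\mathbf 0, \tag{11}
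$$

*is smooth on $\mathbb R^d$ and solves (8). Moreover, $F=\Sigma\nabla\psi$ for a function $\psi$ of $r$ alone.*

*Proof.* Put $\mathbf y=\mathbf x-X$. Lemma III.1 with $c=d$, $M=I$ and $f(\mathbf y)=\mathcal N(X+\mathbf y)$ gives the smooth function

$$
v(\mathbf y)=\frac1{(2\pi)^{d/2}|\Sigma|^{1/2}}\int_0^\infty e^{-\tau d}\exp\!\left(-\tfrac12e^{-2\tau}r^2\right)\mathrm d\tau,
$$

which satisfies $\nabla^T(\mathbf yv)=d\cdot v+\mathbf y^T\nabla v=\mathcal N$.

For $r>0$, substitute $s=\frac12e^{-2\tau}r^2$. Then $e^{-\tau d}=(2s)^{d/2}r^{-d}$ and $\mathrm d\tau=-\mathrm ds/(2s)$, which shows that $\mathbf yv=F$.

Finally, $v=G(r^2/2)$ with $G$ continuous, and $\Sigma\nabla(r^2/2)=\mathbf y$. So we may take $\psi=\int_0^{r^2/2}G(s)\,\mathrm ds$. ∎

#### 2) The polynomial solution of (9)

**Proposition III.3 (Backward recursion and invertibility).** *Assume (7). Let $\varphi=\sum_{1\le|\mathbf k|\le p}\tilde\varphi_{\mathbf k}H_{\mathbf k}$, and set $\tilde\varphi_{\mathbf k}=0$ for all other $\mathbf k\in\mathbb Z^d$. Then (9) holds if and only if*

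$$
\begin{aligned}
&\sum_lS_{ll}\,q_l\,\tilde\varphi_{\mathbf q}+\sum_{l\ne n}S_{ln}(q_n+1)\,\tilde\varphi_{\mathbf q+\mathbf e_n-\mathbf e_l}\\
&\quad=a_{\mathbf q}+2\sum_{l,n}X_lS_{ln}(q_n+1)\,\tilde\varphi_{\mathbf q+\mathbf e_n}
-2\sum_{l\ne n}S_{ln}(q_l+1)(q_n+1)\,\tilde\varphi_{\mathbf q+\mathbf e_l+\mathbf e_n}\\
&\qquad+2\sum_l(2-S_{ll})(q_l+1)(q_l+2)\,\tilde\varphi_{\mathbf q+2\mathbf e_l}
\end{aligned} \tag{12}
$$

*for all $\mathbf q\in\mathbb N^d$ with $1\le|\mathbf q|\le p$, and*

$$
C=a_{\mathbf 0}+2\sum_{l,n}X_lS_{ln}\tilde\varphi_{\mathbf e_n}-2\sum_{l\ne n}S_{ln}\tilde\varphi_{\mathbf e_l+\mathbf e_n}+4\sum_l(2-S_{ll})\tilde\varphi_{2\mathbf e_l}. \tag{13}
$$

*For every $q\ge1$, the square matrix $A_q$ by which the left side of (12) acts on $(\tilde\varphi_{\mathbf q})_{|\mathbf q|=q}$ is invertible. Consequently (12) has exactly one solution, obtained level by level for $q=p,p-1,\dots,1$.*

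Equations (12) and (13) are equations (37) and (38) of [10].

*Proof.* Since $\nabla\mathcal N=-S(\mathbf x-X)\mathcal N$, equation (9) reads

$$
(\mathbf x-X)^TS\nabla\varphi-\Delta\varphi=h-C. \tag{14}
$$

Apply the linear bijection $H_{\mathbf k}(\mathbf x)\mapsto\mathbf z^{\mathbf k}$. It sends $\varphi$ to $\Phi=\sum\tilde\varphi_{\mathbf k}\mathbf z^{\mathbf k}$ and $h$ to $a=\sum a_{\mathbf k}\mathbf z^{\mathbf k}$. By (6), it turns multiplication by $x_l$ into $\frac12z_l+\partial_{z_l}$, and $\partial_{x_l}$ into $2\partial_{z_l}$. Thus (14) is equivalent to $(\mathbf z+2\nabla-2X)^TS\nabla\Phi-4\Delta\Phi=a-C$, that is,

$$
\mathbf z^TS\nabla\Phi=a-C+2X^TS\nabla\Phi+2\nabla^T(2I-S)\nabla\Phi. \tag{15}
$$

Both sides have degree at most $p$. The coefficient of $\mathbf z^{\mathbf q}$ in $\partial_{z_n}\Phi$ is $(q_n+1)\tilde\varphi_{\mathbf q+\mathbf e_n}$. So the coefficient of $\mathbf z^{\mathbf q}$ in (15) is (12) for $\mathbf q\neq\mathbf 0$, and the constant term is (13).

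In particular, $A_q$ is the matrix, in the monomial basis, of $\mathbf z^TS\nabla$ on the finite-dimensional space of homogeneous polynomials of degree $q$. Let $f$ belong to this space. Then $f(\mathbf 0)=0$, and every $f(e^{-\tau S}\mathbf z)$ belongs to the space. Hence so does the function $v$ of Lemma III.1 with $c=0$ and $M=S$, and $\mathbf z^TS\nabla v=f$. Therefore $A_q$ is surjective, and being square it is invertible.

The last assertion follows because the right side of (12) involves only unknowns of levels $|\mathbf q|+1$ and $|\mathbf q|+2$. ∎

**Remark III.4.** Although it is not needed here, the spectrum of $A_q$ can also be read from (15). If $\mathbf u_1,\dots,\mathbf u_d$ is a basis with $S\mathbf u_l=\lambda_l\mathbf u_l$, then the products $\prod_l(\mathbf u_l^T\mathbf z)^{k_l}$ with $|\mathbf k|=q$ form an eigenbasis of $\mathbf z^TS\nabla$, with eigenvalues $\sum_lk_l\lambda_l$. Up to sign, these are the known eigenvalues of the Ornstein–Uhlenbeck operator [3], [5].

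### C. The gain function

Adding the two solutions gives the theorem of Wang and Luo, with no invertibility hypothesis.

**Theorem III.5.** *Let $d\ge1$, let $h$ be the polynomial (7), and let $\rho=\sum_iw_i\mathcal N_i$ be a Gaussian mixture with arbitrary symmetric positive definite $\Sigma_i$ and radii $r_i$ as in (3). For each $i$, the backward recursion (12) and formula (13) uniquely determine $\tilde\varphi^i_{\mathbf k}$, $1\le|\mathbf k|\le p$, and $C^i$. The field*

$$
\begin{aligned}
K(\mathbf x)=\frac1{\rho(\mathbf x)}\sum_{i=1}^{N_p}w_i\Bigg[&(\mathbf x-X^i)\,\frac{\hat h-C^i}{2\pi^{d/2}|\Sigma_i|^{1/2}}\,\gamma\!\left(\frac d2,\frac{r_i^2}2\right)r_i^{-d}\\
&+\mathcal N_i(\mathbf x)\sum_{1\le|\mathbf k|\le p}\tilde\varphi^i_{\mathbf k}\,\big(2k_lH_{\mathbf k-\mathbf e_l}(\mathbf x)\big)_{l=1}^d\Bigg],
\end{aligned} \tag{16}
$$

*where the first term in the bracket is $\mathbf 0$ at $\mathbf x=X^i$, is smooth and satisfies (4) and (5). Furthermore, $C^i=\int h\,\mathcal N_i$, so that $\hat h=\sum_iw_iC^i$.*

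*Proof.* The first assertion is contained in Proposition III.3. By (6) and (11), the bracket in (16) is the smooth field $(\hat h-C^i)F_i+\mathcal N_i\nabla\varphi^i$. As $\rho>0$, the field $K$ is smooth, and (8) and (9) give

$$
\nabla^T(\rho K)=\sum_iw_i\big[(\hat h-C^i)-(h-C^i)\big]\mathcal N_i=-(h-\hat h)\rho .
$$

By the divergence theorem, the flux in (5) equals $-\int_{|\mathbf x|\le R}(h-\hat h)\rho$, which tends to $0$ by the definition of $\hat h$. Finally, $\mathcal N_i\nabla\varphi^i$ has Gaussian decay, so integrating (9) over $\mathbb R^d$ gives $C^i=\int h\,\mathcal N_i$. ∎

**Remark III.6.** We also have $\rho K\to\mathbf 0$ as $|\mathbf x|\to\infty$, which includes the boundary condition imposed in [10] for $d=1$. Indeed, $F_i=O(|\mathbf x|^{1-d})$ by (11), which suffices for $d\ge2$. For $d=1$, each $F_i$ tends to $\pm\frac12$ as $x\to\pm\infty$, and $\sum_iw_i(\hat h-C^i)=0$.

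## IV. Examples

The following examples justify Remark II.1 and play no part in the proof. In both, $d=2$ and $h(\mathbf x)=x_1$, and there are two equally weighted particles $X^\pm=\pm\mathbf e_1$ with a common covariance $\Sigma$. Equation (14) is solved by $\nabla\varphi^\pm=\Sigma\mathbf e_1$ and $C^\pm=\pm1$. Hence $\hat h=0$, and (16) becomes

$$
K=\Sigma\mathbf e_1+\frac{F_--F_+}{\mathcal N_++\mathcal N_-}. \tag{17}
$$

**Example IV.1 (The radius).** Let $\Sigma^{-1}=\begin{pmatrix}2&1\\1&2\end{pmatrix}$, whose eigenvalues are $\{\lambda_1,\lambda_2\}=\{1,3\}$. Suppose that $\tilde r_\pm^2=\sum_l\lambda_l(x_l-X^\pm_l)^2$ is used in (11) in place of $r_\pm^2$. By Proposition III.2, the divergences of the resulting fields are the Gaussian densities $\tilde{\mathcal N}_\pm$ with means $X^\pm$ and covariance $\operatorname{diag}(\lambda_1,\lambda_2)^{-1}$. Equation (4) would then require

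$$
\tilde{\mathcal N}_--\tilde{\mathcal N}_+=\mathcal N_--\mathcal N_+ .
$$

At $\mathbf x=\mathbf e_2$ the left side vanishes, because $\tilde r_\pm^2=4$. The right side does not, because $r_+^2=2$ and $r_-^2=6$.

**Example IV.2 (The gain need not be a gradient).** Let $\Sigma=I$, so that the two radii agree. By Proposition III.2, the fields $F_\pm=(\mathbf x\mp\mathbf e_1)v_\pm$ are gradients, and $v_\pm>0$. Since $\nabla\mathcal N_\pm=-(\mathbf x\mp\mathbf e_1)\mathcal N_\pm$, differentiating (17) gives

$$
\partial_1K_2-\partial_2K_1=-\frac{2x_2\,(\mathcal N_+v_-+\mathcal N_-v_+)}{(\mathcal N_++\mathcal N_-)^2}.
$$

This is nonzero whenever $x_2\ne0$.

## V. Conclusions

For Gaussian mixtures and polynomial observations, one integration along a linear flow solves both sub-equations of the decomposition method. It produces the incomplete Gamma term together with its smoothness at the particle. It also inverts every coefficient matrix of the backward recursion, for any positive definite covariance. This proves the formula of [10], with the Mahalanobis radius and as a solution of (4) and (5), and confirms the invertibility conjecture made there.
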